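# Multi-parameter regularization – two convergence rates results from one product inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short proof of Hein's two convergence rates theorems for nonlinear ill-posed problems with a vector of data. As in the original, a variational source condition is assumed on a ball containing the regularized solutions. The Bregman distance is bounded by a sum of products. For the constrained method each product is estimated directly. For the Tikhonov method its two factors, after scaling, have a sum which does not depend on the unknown residual. This shortens the Tikhonov argument, while for the constrained method it reduces to the known one. An example with a two-point domain shows that both explicit error bounds can be attained.

**MSC classification:** 47J06, 49N45, 65J20

**Keywords:** Nonlinear ill-posed problem, multi-parameter regularization, residual method, variational source condition, Bregman distance, convergence rates

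## 1 Introduction

An unknown quantity which is observed through $l$ different measurements is described by a system of operator equations

$$F_j(x)=y_j,\qquad 1\le j\le l,\quad x\in\mathcal D:=\bigcap_j\mathcal D(F_j). \tag{1}$$

Here $F_j:\mathcal D(F_j)\subseteq\mathcal X\to\mathcal Y_j$ are possibly nonlinear maps between reflexive Banach spaces. Only approximations $y_j^\delta$ with $\|y_j^\delta-y_j\|\le\delta_j$ are available. We write

$$\underline\delta:=(\delta_1,\dots,\delta_l)^T,\qquad \rho_j(x):=\|F_j(x)-y_j^\delta\|_{\mathcal Y_j}.$$

Let $J$ be a convex penalty functional which is finite on $\mathcal D$. Hein [7] studies two regularized solutions of (1). The first, $x^\delta$, solves

$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad \rho_j(x)\le\delta_j,\quad 1\le j\le l. \tag{2}$$

The second, $x_\alpha^\delta$, solves

$$T_\alpha(x):=\sum_{j=1}^l\lambda_j\rho_j(x)^2+\alpha J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D, \tag{3}$$

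with $\alpha>0$ and fixed weights $0<\lambda_j\le1$. His main results are [7, Theorems 3.1 and 5.1]. Under a variational source condition on a sufficiently large ball, they give the rate $\mathcal O(\|\underline\delta\|_2)$ in the Bregman distance for (2), and for (3) with $\alpha\sim\|\underline\delta\|_2$. We prove both, including the explicit bounds [7, (8) and (18)].

Rates in Bregman distances go back to [1], and the variational source condition to [8]. The constrained method is treated in great generality in [6], and functionals with several data terms in [10]. The shortest arguments we know for Tikhonov's method under such a condition are of two kinds. The first applies a weighted Young inequality and absorbs the residual on the left-hand side. It is used in [7], see also [5] for the same type of bound with one linear operator. The second combines a quasi-triangle inequality with a conjugate function, see [3] and [4, Theorem 4.2]. It covers more general source conditions, but gives larger constants in the present situation.

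Our proof starts, like these, by comparing the regularized solution with the exact one. This comparison contributes $\delta_j^2-\rho_j^2$, and the source condition contributes $\delta_j+\rho_j$. We take out the common factor and read off both theorems from the resulting product. The factorization is implicit in the classical residual estimates of the form $\rho\le\delta+C\alpha$, see [2] and [5]. Here it is applied to the error itself.

The gain is modest, since the known proofs are already short. For (3), the weighted Young inequality, the absorption and the regrouping into squares are replaced by one use of $4uv\le(u+v)^2$. This is a shorter arrangement of the same elementary facts. For (2) alone we do not improve on the known argument, but it no longer needs a separate chain of estimates.

Section 2 shows that the regularized solutions exist and stay in a fixed ball. Section 3 contains the product inequality and the rate for (2), and Section 4 the rate for (3). An example with equality follows in Section 5. No result of the cited papers is used in the proofs.

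## 2 Existence results

We keep the labels of [7] for the assumptions.

(A1) The system (1) has a solution $x^\dagger\in\mathcal D$.

(A2) The graph of each $F_j$ is weakly sequentially closed in $\mathcal X\times\mathcal Y_j$.

(A3) $J\ge0$, and $J$ is weakly sequentially lower semi-continuous.

(A4) For every $C\ge0$, the set of $x\in\mathcal D$ with $J(x)+\sum_j\|F_j(x)\|\le C$ is bounded.

The continuity of $F_j$ and the condition (A5) of [7], which turns weak into strong convergence, are not needed. Since $\rho_j(x^\dagger)\le\delta_j$, the element $x^\dagger$ is admissible in both problems. Hence their solutions satisfy

$$J(x^\delta)\le J(x^\dagger),\qquad T_\alpha(x_\alpha^\delta)\le\sum_{j=1}^l\lambda_j\delta_j^2+\alpha J(x^\dagger). \tag{4}$$

The following standard lemma makes the requirement of a sufficiently large ball precise. It plays no part in the error estimates themselves.

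**Lemma 2.1** *Assume (A1)–(A4). Then (2) and (3) have solutions. Moreover, for each $K>0$ there is a radius $r_K$ such that*

* *$\|x^\delta-x^\dagger\|<r_K$ whenever $\|\underline\delta\|_2\le K$,*
* *$\|x_\alpha^\delta-x^\dagger\|<r_K$ whenever $\alpha\le K$ and $\|\underline\delta\|_2^2\le K\alpha$.*

**Proof.** We have $\|F_j(x)\|\le\rho_j(x)+\delta_j+\|y_j\|$. By (A4), bounds on $J(x)$, on all $\rho_j(x)$ and on $\underline\delta$ therefore give bounds on all $F_j(x)$ and on $x$.

This applies to a minimizing sequence of either problem. By reflexivity, a subsequence satisfies $x_n\rightharpoonup x$ and $F_j(x_n)\rightharpoonup z_j$ for all $j$. By (A2), $x\in\mathcal D$ and $z_j=F_j(x)$. Then $J(x)\le\liminf J(x_n)$ and $\rho_j(x)\le\liminf\rho_j(x_n)$, so $x$ is a solution.

It also applies uniformly to the solutions in the two listed cases. In both of them $\|\underline\delta\|_2\le K$. In the first, $J(x^\delta)\le J(x^\dagger)$ and $\rho_j(x^\delta)\le K$. In the second, (4) gives $T_\alpha(x_\alpha^\delta)\le\alpha(K+J(x^\dagger))$. As all terms of $T_\alpha$ are nonnegative,

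$$J(x_\alpha^\delta)\le K+J(x^\dagger),\qquad \lambda_j\rho_j(x_\alpha^\delta)^2\le K\big(K+J(x^\dagger)\big).\qquad ■$$

## 3 Convergence rates

**Definition 3.1** *Let $\xi\in\mathcal X^*$ be a subgradient of $J$ at $x^\dagger$. The Bregman distance of $x\in\mathcal D$ from $x^\dagger$ is*

$$D(x,x^\dagger):=J(x)-J(x^\dagger)-\langle\xi,x-x^\dagger\rangle.$$

For Fréchet-differentiable $J$ we have $\xi=J'(x^\dagger)$. Let $\mathcal B_r(x^\dagger)$ be the open ball of radius $r$ around $x^\dagger$. The source condition reads as follows.

(A6) There are $0\le\gamma<1$ and $\underline\beta=(\beta_1,\dots,\beta_l)^T$ with $\beta_j\ge0$ such that, for all $x\in\mathcal B_r(x^\dagger)\cap\mathcal D$,

$$-\langle\xi,x-x^\dagger\rangle\le\gamma D(x,x^\dagger)+\sum_{j=1}^l\beta_j\|F_j(x)-F_j(x^\dagger)\|. \tag{5}$$

In [7] this bound is required for the absolute value of the left-hand side, which implies (5).

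By (4), both regularized solutions satisfy an inequality of the form

$$J(x)-J(x^\dagger)\le\sum_{j=1}^l\mu_j\big(\delta_j^2-\rho_j(x)^2\big), \tag{6}$$

with $\mu_j=0$ for $x^\delta$ and with $\mu_j=\lambda_j/\alpha$ for $x_\alpha^\delta$. So we can treat them together.

**Lemma 3.1** *Assume (A1) and (A6). If $x\in\mathcal B_r(x^\dagger)\cap\mathcal D$ satisfies (6), then with $\rho_j:=\rho_j(x)$*

$$(1-\gamma)D(x,x^\dagger)\le\sum_{j=1}^l(\delta_j+\rho_j)\big(\beta_j+\mu_j(\delta_j-\rho_j)\big). \tag{7}$$

**Proof.** Add (5) and (6). The left-hand sides sum to $D(x,x^\dagger)$. On the right use $\|F_j(x)-F_j(x^\dagger)\|\le\delta_j+\rho_j$ and take out this factor. ■

The first theorem of [7] is the case $\mu_j=0$.

**Theorem 3.1** *Assume (A1) and (A6). Every solution $x^\delta\in\mathcal B_r(x^\dagger)$ of (2) satisfies*

$$D(x^\delta,x^\dagger)\le\frac{2}{1-\gamma}\sum_{j=1}^l\beta_j\delta_j\le\frac{2}{1-\gamma}\|\underline\beta\|_2\|\underline\delta\|_2. \tag{8}$$

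**Proof.** In (7) we have $\mu_j=0$ and $\rho_j\le\delta_j$. The second inequality is that of Cauchy–Schwarz. ■

If (A2)–(A4) hold as well and $r\ge r_K$, then by Lemma 2.1 the bound (8) applies to all solutions with $\|\underline\delta\|_2\le K$. This is [7, Theorem 3.1].

## 4 Tikhonov multi-parameter regularization

For (3) the residuals $\rho_j$ are not known in advance. However, they enter the two factors in (7) with opposite signs.

**Theorem 4.1** *Assume (A1) and (A6), and set $\mu_j:=\lambda_j/\alpha$. Every solution $x_\alpha^\delta\in\mathcal B_r(x^\dagger)$ of (3) satisfies*

$$D(x_\alpha^\delta,x^\dagger)\le\frac1{1-\gamma}\sum_{j=1}^l\frac{(\beta_j+2\mu_j\delta_j)^2}{4\mu_j}. \tag{9}$$

*If in addition $c_1\|\underline\delta\|_2\le\alpha\le c_2\|\underline\delta\|_2$ with constants $c_1,c_2>0$, then*

$$D(x_\alpha^\delta,x^\dagger)\le\frac{\|\underline\delta\|_2}{1-\gamma}\left(\frac1{c_1}+\|\underline\beta\|_2+\frac{c_2}{4}\sum_{j=1}^l\frac{\beta_j^2}{\lambda_j}\right). \tag{10}$$

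**Proof.** The $j$-th term in (7) is $uv/\mu_j$, where $u:=\mu_j(\delta_j+\rho_j)$ and $v:=\beta_j+\mu_j(\delta_j-\rho_j)$ have the sum $\beta_j+2\mu_j\delta_j$. Since $4uv\le(u+v)^2$ for all real $u,v$, we obtain (9).

The $j$-th term of the sum in (9) equals $\lambda_j\delta_j^2/\alpha+\beta_j\delta_j+\alpha\beta_j^2/(4\lambda_j)$. So (10) follows from $\lambda_j\le1$, the choice of $\alpha$ and the Cauchy–Schwarz inequality. ■

Suppose that (A2)–(A4) hold as well, and that $r\ge r_K$ for $K:=\max\{c_2,1/c_1\}$. By Lemma 2.1, (10) then applies to all solutions with $\|\underline\delta\|_2\le1$ and $\alpha$ chosen as above. This is [7, Theorem 5.1]. The bound (9) is exactly [7, (18)].

**Remark 4.1** It is observed in [7] that optimizing (9) over the parameters reproduces the bound for (2). Inequality (6) explains this. Since $\rho_j(x^\delta)\le\delta_j$, the element $x^\delta$ satisfies (6) for every choice of $\mu_j>0$, and the proof of (9) uses minimality only through (6). So $x^\delta\in\mathcal B_r(x^\dagger)$ obeys all the bounds (9) at once. Their infimum is the first bound in (8).

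**Remark 4.2** The product also gives the familiar type of estimate for the discrepancy principle, cf. [9] for a single equation. If $x_\alpha^\delta\in\mathcal B_r(x^\dagger)$ and $\delta_j\le\rho_j(x_\alpha^\delta)\le\tau\delta_j$ for all $j$, then the second factor in (7) is at most $\beta_j$. Hence

$$D(x_\alpha^\delta,x^\dagger)\le\frac{1+\tau}{1-\gamma}\sum_{j=1}^l\beta_j\delta_j.$$

## 5 An illustrating example

We show that the argument loses nothing under the stated assumptions.

**Proposition 5.1** *Let $0\le\gamma<1$, $\alpha>0$, $0<\lambda_j\le1$ and $\beta_j,\delta_j>0$ be given. There is a problem satisfying (A1)–(A4) and (A6), for every $r$, in which a solution of (2) attains the first bound in (8). There is also such a problem in which a solution of (3) attains (9).*

**Proof.** For (2) put $\mu_j:=0$ and $t_j:=\delta_j$. For (3) put $\mu_j:=\lambda_j/\alpha$ and $t_j:=\beta_j/(2\mu_j)$. In each case

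$$d:=\frac1{1-\gamma}\sum_{j=1}^l(\delta_j+t_j)\big(\beta_j+\mu_j(\delta_j-t_j)\big)>0$$

is the bound in question. Let $b:=\gamma d+\sum_j\beta_j(\delta_j+t_j)$. We choose $\mathcal X=\mathcal Y_j=\mathbb R$, $\mathcal D(F_j)=\{0,1\}$ and

$$F_j(x):=(\delta_j+t_j)x,\qquad J(x):=d\Big(x-\frac{b}{2d}\Big)^2,\qquad x^\dagger=0,\qquad y_j=0,\qquad y_j^\delta=\delta_j.$$

Conditions (A1)–(A4) are clear. We have $J'(0)=-b$ and $D(1,0)=d$, so (5) holds with equality at both points of $\mathcal D$. Furthermore $\rho_j(0)=\delta_j$, $\rho_j(1)=t_j$ and

$$J(1)-J(0)=d-b=\sum_{j=1}^l\mu_j(\delta_j^2-t_j^2).$$

In the first case both points are feasible and $J(1)=J(0)$. In the second case $T_\alpha(1)=T_\alpha(0)$. So $x=1$ is a solution, and its error is $d$. ■

These problems also satisfy the assumptions in the form given in [7]. They rely on a nonconvex domain, so they do not exclude better constants for convex problems.

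## 6 Conclusions

Both convergence rates theorems of [7] follow from inequality (7), which is the factored sum of the source condition and the minimizing property. The constrained method uses only $\rho_j\le\delta_j$ in addition. The Tikhonov method uses only that a product of two numbers with given sum is largest when they are equal. The resulting bounds, the first one in (8) and (9), cannot be improved without further assumptions.
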